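# Polynomial-depth lazy maps for smooth, computable, well-mixing posteriors, and an exponential barrier for greedy rank-one training

Claude

*Autonomous unpublished manuscript*

## Abstract

A deeply lazy map approximates a Bayesian posterior by composing transformations that each act on a low-dimensional subspace. We ask whether such maps escape the curse of dimensionality. Suppose that the prior is standard Gaussian on $\mathbb R^d$, $d\ge5$, and that the negative log-likelihood $V$ is evaluated by a given Boolean circuit. If $V$ is smooth with bounded derivatives of orders one to four, and the tempered posteriors satisfy a Poincaré inequality, we construct a composition of rank-one lazy maps with error $\varepsilon$ in both directions of the Kullback–Leibler divergence. Depth, description length and randomized running time are polynomial in $d$, $1/\varepsilon$, the circuit size and the constants in these assumptions. No auxiliary variables are used. If instead $V$ is convex, with bounds on its Hessian and on $\nabla V(0)$, the same conclusion holds. In that case the trace diagnostic is also at most $\varepsilon$, and the map is well conditioned outside a set of negligible mass. Greedy rank-one training cannot match these results. For large $d$ we give posteriors in the first class, some strongly log-concave, on which any $e^d$ rank-one layers that never raise the loss above its initial value reduce it by at most $e^{-d}$.

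## 1 Introduction

Much of Bayesian computation consists of integrating against a posterior $\pi$ on $\mathbb R^d$ whose normalizing constant is unknown. Transport methods build an invertible map $T$ that sends a standard Gaussian $\rho$ to an approximation of $\pi$. Such a map supplies independent samples together with their normalized density. The difficulty is that $T$ is a function of $d$ variables.

Brennan, Bigoni, Zahm, Spantini and Marzouk [1] proposed to assemble $T$ from *lazy* maps, each nonlinear in only $r$ directions. They select the directions using the error bound of [2], add layers greedily, and stop when a *trace diagnostic* is small. Their convergence statement allows $r=1$ and carries no rate. Rank-one layers also underlie projection pursuit, Gaussianization and planar flows [3, 4, 5]. For a related iterative scheme, Chen and Liu [6] prove stationarity results in general and a contraction rate for Gaussian targets.

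Existing approximation theorems do not say whether a moderate number of such layers can suffice. The construction of [7] controls the Kullback–Leibler (KL) divergence with a number of layers exponential in $d$. Geshkovski and Ruiz-Balet [8] obtain $O(\varepsilon^{-2})$ layers for maps with more than $d/2+2$ Sobolev derivatives, with a constant depending on $d$. Lee et al. [9] approximate strongly log-concave targets in Wasserstein distance by well-conditioned coupling flows, after doubling the dimension and without a size bound. The dimension-independent rates of [10] for triangular maps require analyticity and variables of decaying importance. Depth lower bounds for restricted flows appear in [11, 12].

Here we show that one-dimensional layers suffice at polynomial cost, under standard conditions for efficient Langevin sampling. The likelihood must be given by a small circuit. It must also be log-concave with a Lipschitz log-gradient, or have bounded log-derivatives and satisfy a Poincaré inequality along the tempering path. The posterior need not have any low-dimensional structure. We also show that greedy rank-one training can need exponentially many layers on such targets. To our knowledge, neither result was known.

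The construction rests on two observations. First, three of the $d$ coordinates can be borrowed as workspace for an arbitrary circuit and then restored. Second, a discrete computation can be averaged over randomly shifted grids to give a vector field that is accurate together with two derivatives. Derivatives matter here because the density of $T_\sharp\rho$ involves $\nabla T$, and the trace diagnostic involves $\nabla^2T$.

Several ingredients are borrowed. Register models and bit packing for narrow networks appear in [13, 14]; the efficient simulation in [14] uses extra width, is not invertible, and does not control derivatives. Nearly singular scalings replace padding in [12], and undoing a computation to recover its workspace is Bennett's idea [15]. We use random Fourier features [16] and, as in [8], Maurey's sampling argument.

**Preliminaries.** Throughout, $\pi\propto e^{-V}\rho$. We write $T_\sharp\rho$ for the pushforward and $T^\sharp\pi=(T^{-1})_\sharp\pi$ for the pullback. A rank-one lazy map has the form $z\mapsto U(\tau(z_1),z_2,\dots,z_d)$, with $U$ orthogonal and $\tau$ a diffeomorphism of $\mathbb R$. The diagnostics of [1] are half of the traces
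$$
\operatorname{Tr}H=\int|\Xi|^2\,\mathrm dT^\sharp\pi,\qquad \operatorname{Tr}H^{\rm B}=\int|\Xi|^2\,\mathrm d\rho,\qquad \Xi=\nabla\log\frac{T^\sharp\pi}{\rho}.
$$

Derivatives are measured in operator norm. We set $\|f\|_{k,R}=\max_{j\le k}\sup_{|x|\le R}|\nabla^jf(x)|$ and omit $R$ when it is infinite. In the upper bounds, one parameter $n\ge d\ge5$ bounds all the constants of the problem and the inverse accuracy. We take $n$ to be a power of two exceeding a universal constant. The symbol $\operatorname{poly}$ denotes a universal polynomial that may change from line to line.

In §2 we realize computable vector fields by lazy maps. In §3 we apply this to posteriors, and §4 gives the lower bound for greedy training. Proofs are in Appendix A.

## 2 Lazy maps that follow a vector field

An arbitrary univariate function can hide an exponentially large table, so we restrict the layers. Let $\zeta$ be the nondecreasing $C^3$ step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $35t^4-84t^5+70t^6-20t^7$ in between. An *elementary layer* is a map
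$$
x\mapsto x+\gamma\,u\,\varphi(\lambda\,u\cdot x+\mu),\qquad \varphi\in\{\mathrm{id},\sin,\zeta\},\qquad |\gamma\lambda|\,|u|^2\sup|\varphi'|\le\tfrac12. \tag{1}
$$
All parameters are rational, and $u\in\mathbb R^d$ has at most two nonzero entries. The layer acts along $u$ by a one-dimensional map with slope in $[\frac12,\frac32]$.

An *elementary map* is a composition of such layers. Its *size* is its description length in bits, which bounds its depth. By merging adjacent rotations, it can be written as a composition of rank-one lazy maps of the same depth, up to a rotation of the input that preserves $\rho$. The map, its inverse and its log-determinant can be evaluated in time polynomial in $d$, the size and the number of digits required.

An *$\alpha$-evaluator* for a function $f$ on a cube is a Boolean circuit that reads the leading binary digits of $x$ and some fair random bits. It returns a fixed-point value $\hat f(x)$ satisfying $\mathbb E|\hat f(x)-f(x)|\le\alpha$ for every $x$ in the cube. Its size counts inputs and NAND gates.

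**Proposition 1 (One step).** *There is a universal constant $C$ with the following property. Let $v:\mathbb R^d\to\mathbb R^d$ be $C^3$ and supported in $[-n,n]^d$, with $\|v\|_3\le n$. Suppose we are given an $n^{-C}$-evaluator of size $s$ for $v$ on this cube, an integer $K\ge n^C$ and a radius $R\ge2$. A randomized algorithm running in time $\operatorname{poly}(n,s,\log K,\log R)$ returns, with probability at least $1-2^{-n}/K$, an elementary map $G$ such that*
$$
\|G-\mathrm{id}-v/K\|_{2,R}\le\frac1{nK}.
$$

The proof is given in Appendix A.1. The estimate holds at every point of the ball, and enlarging the ball costs only logarithmically. Composing steps gives the following result, proved in Appendix A.2.

**Corollary 2 (Smooth flows).** *There is a universal $C$ with the following property. Let $v_t(x)$, $t\in[0,1]$, be a $C^3$ field supported in $[-n,n]^d$. Suppose that its derivatives in $(t,x)$ of orders zero to three are bounded by $n$, and that $\exp\int_0^1\sup_x|\nabla v_t|\,\mathrm dt\le n$. Let $F$ be its time-one flow. Given an $n^{-C}$-evaluator of size $s$ for $(t,x)\mapsto v_t(x)$ and a radius $R\ge2$, one can construct an elementary map $T$ with $\|T-F\|_{2,R}\le1/n$, in time $\operatorname{poly}(n,s,\log R)$ and with probability at least $1-2^{-n}$.*

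## 3 Deeply lazy maps of polynomial depth

In this section we are given a deterministic $n^{-C}$-evaluator of size $s$ for $V$ on $[-n^C,n^C]^d$, where $C$ is a sufficiently large universal constant. Both theorems assert the existence of a randomized algorithm that succeeds with probability at least $1-2^{-n}$. Its running time bounds the size and depth of its output.

**Theorem 3 (Tempered Poincaré inequality).** *Let $V$ be smooth, with $|\nabla^jV|\le n$ for $j=1,\dots,4$. Suppose that every $\pi_\beta\propto e^{-\beta V}\rho$, $\beta\in[0,1]$, satisfies $\operatorname{Var}_{\pi_\beta}f\le n\int|\nabla f|^2\mathrm d\pi_\beta$. In time $\operatorname{poly}(n,s)$ one can construct an elementary map $T$ with*
$$
\mathcal D_{\rm KL}(\pi\|T_\sharp\rho)\le\frac1n,\qquad \mathcal D_{\rm KL}(T_\sharp\rho\|\pi)\le\frac1n. \tag{2}
$$
*Moreover, $|\log(T_\sharp\rho/\pi)|\le1/n$ outside a set of mass at most $e^{-n}$ under both distributions.*

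No convexity is assumed. The Poincaré hypothesis says that Langevin dynamics relaxes quickly at every stage of the usual annealing path [17]. The conclusion provides a normalized density, whose evidence lower bound is within $1/n$ of the log evidence. The proof, in Appendix A.4, follows Moser's deformation method [18] and computes the velocity by Langevin simulation.

Closeness in KL divergence does not imply a small trace diagnostic. For convex $V$ we obtain this too.

**Theorem 4 (Log-concave likelihoods).** *Let $V$ be $C^2$, with $0\preceq\nabla^2V\preceq(\kappa-1)I$, $\kappa\le n$ and $|\nabla V(0)|\le n$. In time $\operatorname{poly}(n,s)$ one can construct an elementary map $T$ that satisfies (2) and*
$$
\operatorname{Tr}H\le\frac1n,\qquad\operatorname{Tr}H^{\rm B}\le\frac1n.
$$
*For $|z|\le10n^3$, the singular values of $\nabla T(z)$ lie in $[(1-\frac1n)\kappa^{-1/2},\,1+\frac1n]$.*

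The proof, in Appendix A.5, approximates the heat-flow map of Kim and Milman [19]. Thus the stopping criterion of [1, Algorithm 2] can be met at polynomial depth with $r=1$, whatever the spectrum of the initial diagnostic matrix.

Bayesian logistic regression, one of the benchmarks in [1], satisfies the hypotheses of both theorems after whitening. There $n$ and $s$ are polynomial in $d$, the number of observations, the size of the whitened covariates and the inverse accuracy.

## 4 A hard example for greedy training

Oscillating radial functions are known to be hard to approximate by sums of ridge functions [20]. We show that they also obstruct compositions, provided the loss is never allowed to exceed its initial value.

Fix a smooth probability density supported in $[-1,1]$ whose derivative has $L^1$ norm at most $2$. Let $\omega$ be the convolution of $\mathbf 1_{[-3d,3d]}$ with $d$ copies of this density, and set
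$$
g(x)=\omega(|x|^2)\cos(d|x|^2+\vartheta).
$$
Choose $\vartheta$ so that $\int g\,\mathrm d\rho=0$. This is possible because a shift by half a period reverses the sign of the integral. For $0<a\le\frac12$, consider either of the two problems
$$
\pi=(1+ag)\rho,\ \ \mathcal J(q)=\mathcal D_{\rm KL}(\pi\|q);\qquad\quad \pi\propto e^{ag}\rho,\ \ \mathcal J(q)=\mathcal D_{\rm KL}(q\|\pi). \tag{3}
$$

**Theorem 5 (Greedy barrier).** *Let $d$ exceed a universal constant. In either problem of (3), $\mathcal J(\rho)\ge a^2/10$. Let $T_1,\dots,T_N$ be arbitrary rank-one lazy maps with $N\le e^d$, and put $q_\ell=(T_1\circ\dots\circ T_\ell)_\sharp\rho$. If $\mathcal J(q_\ell)\le\mathcal J(\rho)$ for every $\ell\le N$, then*
$$
\mathcal J(q_N)\ge\mathcal J(\rho)-e^{-d}.
$$

The proof is given in Appendix A.6. The theorem covers every rule for choosing directions and every class of one-dimensional diffeomorphisms. With $r=1$, it applies both to the ideal forward-KL algorithm of [1, Proposition 3] and to the reverse-KL training of [1, Algorithm 2].

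These targets satisfy the hypotheses of Theorem 3 with $n$ and $s$ polynomial in $d$. Indeed, $|V|\le1$, so the Holley–Stroock principle [21] bounds the Poincaré constants by $e^2$. The required derivatives of $V$ are polynomially bounded, and $V$ can be tabulated as a function of $|x|^2$. Moreover, $|\nabla^2g|+|\nabla g|^2=O(d^3)$. If $a$ is a small multiple of $d^{-3}$, the targets are therefore strongly log-concave with condition number at most $3$.

For this choice of $a$, and also for $a=\frac12$, polynomially many rank-one layers can halve the loss, while greedy rank-one training needs more than $e^d$.

## 5 Conclusions

For computable likelihoods satisfying the hypotheses of Theorem 3 or 4, inference decomposes into polynomially many simple one-dimensional transformations, and the decomposition can be found in polynomial time. On some of these posteriors, every short and accurate rank-one decomposition must pass through an approximation worse than the prior.

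The upper bounds are complexity results, not a practical method. The polynomials have high degree, and the algorithm uses the circuit for the likelihood, not just its values. Intermediate compositions can be badly conditioned, so evaluation needs polynomially many digits. We do not know whether this can be avoided, or whether Theorem 5 extends to triangular layers of higher rank.

## Appendix A Proofs

### A.1 Proof of Proposition 1

**Step 1: a random field with mean close to $v$.** Let $h\le1/(8d)$ be a negative power of two, to be fixed below. Put $J=n/h$ and $D=d-4$. Define
$$
\psi(t)=\zeta\Big(\frac th-1\Big)-\zeta\Big(\frac{t-1}h+2\Big),\qquad \chi(t_1,\dots,t_D)=\zeta\Big(1-\sum_l(1-\psi(t_l))\Big).
$$
Both functions take values in $[0,1]$. The function $\psi$ vanishes off $[h,1-h]$ and equals $1$ on $[2h,1-2h]$. The same holds for $\chi$ with the corresponding cubes.

Draw $i$ uniformly from $\{1,\dots,d\}$. Let $I=\{i,\dots,i+3\}$ modulo $d$, and write $x=(x_I,y)$. Independently draw:

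- $p$, $a$ and $\vartheta$, uniform on $[-n,n]^I$, $[0,1]^D$ and $[-n,n]$ respectively;
- $\xi\in\mathbb R^I$ with independent entries, each a sum of four independent uniform variables on $[-1/h,1/h]$;
- a fair sign $\varsigma$, and the random bits of the evaluator.

Clip the entries of $\hat v$ to $[-n,n]$, which does not increase the error. For $m\in\{-J,\dots,J-1\}^D$, let $b_m=1$ if $\hat v_i(p,h(a+m))>\vartheta$, and $b_m=-1$ otherwise. Set
$$
A(y)=\sum_mb_m\,\chi(y/h-a-m),\qquad w(x)=c\,\varsigma\,e_i\sin\big(\xi\cdot(x_I-p)+\varsigma A(y)\big),
$$
where $c=dn(2n)^4/((c_1h)^4\sin1)$, $c_1=\int_{\mathbb R}\operatorname{sinc}^4$ and $\operatorname{sinc}t=\sin t/t$.

Averaging over $\varsigma$ gives $c\,e_i\cos(\xi\cdot(x_I-p))\sin A(y)$. The bumps have disjoint supports, so $\sin A=\sum_mb_m\sin\chi(y/h-a-m)$. Averaging over $\vartheta$ replaces $b_m$ by $\hat v_i/n$. Averaging over $\xi$ replaces the cosine by $\prod_{j\in I}\operatorname{sinc}^4((x_j-p_j)/h)$. The remaining averages give, for each component $i$,
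$$
(\mathbb Ew)_i=\bar v_i*k_i,\qquad k_i(x)=\frac{\sin\chi(y/h)}{h^D\sin1}\prod_{j\in I}\frac{\operatorname{sinc}^4(x_j/h)}{c_1h}.
$$
Here $\bar v=\mathbb E\hat v$ on $[-n,n]^d$ and $\bar v=0$ elsewhere.

The kernel $k_i$ is nonnegative, with mass in $[1-4dh,1]$ and first absolute moment $O(dh)$. Its first two derivatives have $L^1$ norm at most $\operatorname{poly}(d/h)$. Splitting $\bar v=v+(\bar v-v)$, we obtain
$$
\|\mathbb Ew-v\|_2\le h\operatorname{poly}(n)+n^{-C}\operatorname{poly}(n/h).
$$
Choose $h=1/\operatorname{poly}(n)$, and then $C$, so that this is at most $1/(4n)$. Disjointness of the bumps also gives the deterministic bound $\|w\|_3\le B=\operatorname{poly}(n)$.

**Step 2: composing independent copies.** Draw $M$ copies $w_1,\dots,w_M$. Apply Hoeffding's inequality to each entry of the derivatives of orders zero to two, at each point of a net of mesh $1/\operatorname{poly}(n)$ in the ball of radius $R$. The net has at most $(R\operatorname{poly}(n))^d$ points, and the bound $B$ extends the estimate to the ball. Thus $M=\operatorname{poly}(n,\log K,\log R)$ ensures
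$$
\Big\|\frac1M\sum_jw_j-v\Big\|_{2,R}\le\frac1{2n}
$$
except with probability $2^{-n-1}/K$. Outside another event of that probability, every copy has $|\xi_i|\ge2^{-n-2}/(KM)$.

Let $G^\circ$ be the composition of the maps $\mathrm{id}+w_j/(KM)$. If $\|P-\mathrm{id}\|_2\le1$, the chain rule gives $\|w_j\circ P-w_j\|_2=O(B\|P-\mathrm{id}\|_2)$. By induction, every partial composition is within $O(B/K)$ of the identity in this norm. Hence $G^\circ$ differs from $\mathrm{id}+\sum_jw_j/(KM)$ by $O(B^2/K^2)$. For $C$ large,
$$
\|G^\circ-\mathrm{id}-v/K\|_{2,R}\le\frac3{4nK}. \tag{4}
$$

**Step 3: factoring one copy.** We have $\mathrm{id}+w/(KM)=S^{-1}\circ f\circ S$, where both maps change only $x_i$:
$$
f:\ x_i\leftarrow x_i+\frac{c\varsigma}{KM}\sin(\xi_ix_i-\xi\cdot p),\qquad S:\ x_i\leftarrow x_i+\frac1{\xi_i}\Big(\sum_{j\in I\setminus\{i\}}\xi_jx_j+\varsigma A(y)\Big).
$$
For $C$ large, the slope of $f$ lies in $[\frac34,\frac54]$, so $f$ is an elementary layer up to rounding of its parameters.

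Call $x_j\leftarrow x_j+\gamma\varphi(\lambda x_l+\mu)$ a *shear* if $l\ne j$ and $\varphi$ is as in (1). The linear terms in $S$ are shears. Write $A=A^+-A^-$, where $A^\pm$ is the sum of the bumps with $b_m=\pm1$. It remains to add a multiple of $A^\pm(y)$ to $x_i$. We treat $A^+$; the other case is identical.

**Step 4: computing $A^+$ in three registers.** Once the random draws are fixed, $m\mapsto\mathbf 1\{b_m=1\}$ is computed by a NAND circuit of size $\operatorname{poly}(n,s)$. Only the leading digits of $p$, $a$ and $\vartheta$ enter this circuit. Name the coordinates in $I\setminus\{i\}$ as $r_1,r_2,r_3$, and temporarily allow *resets* $r_j\leftarrow0$ as well as shears. Put $t=y/h-a$, and call $m+[h,1-h]^D$ the *core* of $m$.

Reset all three registers, and use shears to add
$$
\sum_{l=1}^D(2J)^{l-1}\sum_{j=-J+1}^{J-1}\zeta\big((t_l-j)/h\big)
$$
to $r_1$. If $t$ is in the core of $m$, the inner sum equals $m_l+J$. The binary digits of $r_1$ then encode $m$.

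Let $\varpi=3.14159\ldots$, and let $\mathrm{Read}(j)$ be the sequence
$$
r_2\leftarrow r_2+\sin\big(\varpi2^{-j}(r_1+\tfrac12)\big),\qquad r_3\leftarrow r_3+\zeta(-2^jr_2),\qquad r_2\leftarrow0.
$$
For a nonnegative integer $r_1$, the sine is at least $2^{-j}$ when digit $j$ is $0$, and at most $-2^{-j}$ when it is $1$. So $\mathrm{Read}(j)$ adds that digit to $r_3$. To write the NAND of digits $j$ and $j'$ into an unused digit $k$, perform
$$
\mathrm{Read}(j),\qquad\mathrm{Read}(j'),\qquad r_1\leftarrow r_1+2^k\zeta(2-r_3),\qquad r_3\leftarrow0.
$$

Execute all the gates and read the output digit. Now $r_3\in[0,1]$ for every $y$, and $r_3=\mathbf 1\{b_m=1\}$ on the core of $m$. Finally, subtract from $r_3$ the quantity
$$
\Gamma=\sum_{l=1}^D\Big(1-\sum_{j=-J}^{J-1}\psi(t_l-j)\Big)\ge0.
$$
If $t$ lies in no core, then $\Gamma\ge1$ and $\zeta(r_3)=0$. On the core of $m$, we have $\zeta(r_3)=\mathbf 1\{b_m=1\}\chi(t-m)$. Therefore $\zeta(r_3)=A^+(y)$ for every $y\in\mathbb R^D$.

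**Step 5: removing the resets.** We use the following consequence of the chain rule and induction.

> $(*)$ Consider at most $P$ maps whose values at $0$ and derivatives of orders one to three are bounded by $2^P$. To approximate their composition within $2^{-P}$ in $\|\cdot\|_{2,2^P}$, it suffices to approximate each map within $2^{-P'}$ in $\|\cdot\|_{2,2^{P'}}$, for some $P'=\operatorname{poly}(P)$.

Let $\Psi_\delta$ be the program of Step 4 with each reset replaced by $r_j\leftarrow\delta r_j$. For $\delta>0$, both $\Psi_\delta$ and its inverse are compositions of shears and coordinate scalings. Neither reads or changes $x_i$. Apply $\Psi_\delta$, then the shear $x_i\leftarrow x_i+\gamma\zeta(r_3)$, then $\Psi_\delta^{-1}$. This restores the registers exactly, and its only effect is
$$
x_i\leftarrow x_i+\gamma\,\zeta\big((\Psi_\delta x)_{r_3}\big).
$$
At $\delta=0$ the added term is $\gamma A^+(y)$.

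Apply $(*)$ first to this expression, which involves no inverse, and then to the factorization of $G^\circ$ from Step 3. We find a dyadic $\delta$, with $\log(1/\delta)$ polynomial in $(n,s,\log K,\log R)$, for which the resulting map is within $1/(8nK)$ of $G^\circ$ in $\|\cdot\|_{2,R}$. Fix this $\delta$.

**Step 6: removing the shears.** A scaling along a rational direction by a rational factor $\lambda>0$ is a product of $O(1+|\log\lambda|)$ scalings with rational factors in $[\frac12,\frac32]$. These are elementary layers when the direction has at most two nonzero entries.

For a shear from coordinate $l$ to coordinate $j$, take a small rational $\eta>0$ and put
$$
b=e_j+\eta e_l,\qquad E=I_d+bb^\top/\eta,\qquad u=Ee_l=e_l+b.
$$
The maps $E^{\pm1}$ are scalings along $b$. The map $L(x)=x+\eta\gamma u\varphi(\lambda u\cdot x+\mu)$ satisfies the slope condition in (1) when $\eta$ is small. Moreover,
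$$
E\circ L\circ E^{-1}(x)=x+\gamma\,(\eta E^2e_l)\,\varphi(\lambda x_l+\mu),\qquad \eta E^2e_l=\eta e_l+(2\eta+|b|^2)b=e_j+O(\eta).
$$
By $(*)$, we may choose $\eta$ and round all real parameters, using polynomially many digits, at a further cost of $1/(8nK)$. Together with (4), this proves the estimate. All parameters are computed from polynomially many random bits within the stated time. ∎

### A.2 Proof of Corollary 2

Let $F_{k,l}$ be the flow from time $k/K$ to time $l/K$. The variational equations and Grönwall's inequality bound its first three derivatives by $\operatorname{poly}(n)$. They also give
$$
\|F_{k,k+1}-\mathrm{id}-v_{k/K}/K\|_2\le\operatorname{poly}(n)/K^2.
$$

Apply Proposition 1 to $v_{k/K}$, with a larger parameter $n'$ and radius $R+n+1$, to obtain $G_k$. Put $T_l=G_{l-1}\circ\dots\circ G_0$. Then
$$
T_l-F_{0,l}=\sum_{k<l}\big(F_{k+1,l}\circ G_k-F_{k+1,l}\circ F_{k,k+1}\big)\circ T_k.
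$$
If $\|T_k-F_{0,k}\|_{2,R}\le1$ for all $k<l$, the chain rule bounds the norm of this sum by $\operatorname{poly}(n)(1/n'+1/K)$. Choose $n'$, and then $K$, polynomial in $n$ so that the bound is at most $1/n$. Induction on $l$ and a union bound over the $K$ calls finish the proof. ∎

### A.3 Two auxiliary estimates

We use the following topological fact. If $T$ is a homeomorphism of $\mathbb R^d$ and $\Omega$ is a closed ball, then $T(\Omega)$ contains every connected set that meets it and avoids $T(\partial\Omega)$. In particular, suppose that $T$ moves each point of $\{|z|\le R\}$ by at most $b<R/2$. Then $|z|>R$ implies $|Tz|\ge R-b$.

The chain rule also shows that an elementary map of size $N$ satisfies, everywhere,
$$
|T(0)|+|\nabla T|+|\nabla^2T|+|(\nabla T)^{-1}|\le2^{\operatorname{poly}(N)}. \tag{5}
$$

**Lemma 6 (Tails).** *Suppose that $\pi(|x|>2n+t)\le e^{-t^2/2}$ for $t\ge0$. Let $T$ be elementary of size $\operatorname{poly}(n,s,\log R)$, with $|Tz-z|\le\operatorname{poly}(n)$ for $|z|\le R$. Let $f\ge0$ be such that $f(z)/(1+|z|)^2$ is at most $\operatorname{poly}(n)$ for $|z|\le R$, and at most $2^{\operatorname{poly}(n,s,\log R)}$ everywhere. Let $\nu$ be $\rho$ or $T^\sharp\pi$, and let $\nu(\Omega^c)\le e^{-n}$. If $R$ is a sufficiently large fixed power of $ns$, then $\int_{\Omega^c}f\,\mathrm d\nu\le1/(2n)$.*

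*Proof.* On the ball, $|z|\le|Tz|+\operatorname{poly}(n)$, so $\int_{|z|\le R}f^2\,\mathrm d\nu\le\operatorname{poly}(n)$. By Cauchy–Schwarz, the ball contributes at most $\operatorname{poly}(n)e^{-n/2}$.

Outside the ball, $|Tz|\ge R/2$, and (5) gives $1+|z|\le2^{\operatorname{poly}(n,s,\log R)}(1+|Tz|)$. This region therefore contributes at most $2^{\operatorname{poly}(n,s,\log R)}e^{-cR^2}$, with $c>0$ universal. Each contribution is at most $1/(4n)$. ∎

**Lemma 7 (Interior gradient bound).** *Let $f$ be smooth and satisfy $\Delta f=b\cdot\nabla f+g$ on the closed unit ball about $x_0$. Suppose that $|b|\le N$ and $|f|,|g|\le N'$ there, with $N\ge1$. Then $|\nabla f(x_0)|\le5d^2NN'$.*

*Proof.* On a cube of half-side $r$ centered at $x$, the maximum principle gives [22, §3.4]
$$
|\partial_lf(x)|\le\frac dr\sup|f|+\frac r2\sup|\Delta f|.
$$
Let $\Theta$ be the maximum of $(1-|x-x_0|)|\nabla f(x)|$ over the ball. We may assume $\Theta>0$. At a maximizer $x$, put $\delta=1-|x-x_0|$ and $r=\delta/(2\sqrt dN)$. On the corresponding cube, $|\nabla f|\le2\Theta/\delta$. Thus $\Theta\le2d^2NN'+\Theta/2+N'/4$, which proves the claim. ∎

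In the next two proofs, call a function *tractable* if, for each fixed $c$, an $n^{-c}$-evaluator for it on the relevant cube can be built in time polynomial in $(n,s)$. The constant $C$ of §3 may depend on $c$; only finitely many universal values of $c$ are used.

If $f$ is tractable and has polynomially bounded Hessian, finite differences show that $\nabla f$ is tractable. To prove tractability, it is enough to give an estimator with arbitrarily small inverse-polynomial bias and polynomial variance, since independent copies can be averaged.

### A.4 Proof of Theorem 3

**The velocity.** Fix $\beta$. Put $\mathcal U=|x|^2/2+\beta V$ and $\mathcal L=\Delta-\nabla\mathcal U\cdot\nabla$, and let $X_t^x$ be the diffusion generated by $\mathcal L$. Since $|\nabla V|\le n$, it stays within distance $n$ of the Ornstein–Uhlenbeck process with the same starting point and noise. Hence
$$
\mathbb E|X_t^x|\le|x|+2n,\qquad\mathbb E_{\pi_\beta}|X|\le2n,\qquad\pi_\beta(|x|>2n+t)\le e^{-t^2/2}. \tag{6}
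$$

Define
$$
f_0=V-\mathbb E_{\pi_\beta}V,\qquad f_j(x)=\int_0^\infty e^{-t}\,\mathbb Ef_{j-1}(X_t^x)\,\mathrm dt.
$$
These functions solve $(1-\mathcal L)f_j=f_{j-1}$ and are smooth by elliptic regularity. We have $f_j(x)=\mathbb Ef_0(X^x_{\tau_j})$, where $\tau_j$ is an independent sum of $j$ standard exponential variables. So (6) gives $|f_j(x)|\le n(|x|+4n)$ for every $j$.

Differentiate the equation $\Delta f_j=\nabla\mathcal U\cdot\nabla f_j+f_j-f_{j-1}$. A partial derivative of $f_j$ of order $k\le3$ solves an equation of the form in Lemma 7, with $b=\nabla\mathcal U$. Its source involves derivatives of $f_j$ and $f_{j-1}$ of order at most $k$, and derivatives of $\mathcal U$ of order at most $k+1$. Induction on $k$, over nested balls, gives
$$
\sup_j\|f_j\|_{4,7n}\le\operatorname{poly}(n). \tag{7}
$$

The Poincaré inequality gives $\|f_j\|_{L^2(\pi_\beta)}\le(1+1/n)^{-j}\operatorname{poly}(n)$. On the ball of radius $5n$, the density of $\pi_\beta$ is at least $e^{-\operatorname{poly}(n)}$. If $|f_j(x)|>1/(4n)$ for some $|x|\le4n$, then (7) forces $\|f_j\|_{L^2(\pi_\beta)}\ge e^{-\operatorname{poly}(n)}$, with a polynomial independent of $j$. Hence there is an $m=\operatorname{poly}(n)$, independent of $\beta$, such that $|f_m|\le1/(4n)$ on $\{|x|\le4n\}$.

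Set $u=f_1+\dots+f_m$, so that $-\mathcal Lu=f_0-f_m$, and define
$$
v_\beta(x)=-\zeta\Big(\frac{36n^2-|x|^2}{11n^2}\Big)\nabla u(x).
$$
Then $\|v_\beta\|_3\le\operatorname{poly}(n)$, and
$$
|\operatorname{div}v_\beta-\nabla\mathcal U\cdot v_\beta-f_0|\le\frac1{4n}\qquad\text{for }|x|\le4n. \tag{8}
$$

**Evaluating the velocity.** Up to an additive constant, $u(x)=m\,\mathbb E[V(X^x_{\tau_j})-V(0)]$, with $j$ uniform on $\{1,\dots,m\}$. Truncate $\tau_j$ at a polynomial horizon, round it to a multiple of $\eta$, and run the Euler scheme with step $\eta$. Truncation has exponentially small bias, and rounding has bias at most $\operatorname{poly}(n)\sqrt\eta$.

The drift is Lipschitz and differs from $-x$ by a bounded term. So the scheme has polynomial second moments, and Girsanov's theorem bounds its KL divergence from the diffusion by $\operatorname{poly}(n)\eta$.

Now compute states and gradients to accuracy $\eta'$, and couple the generated noise with exact Gaussian noise. This changes the mean of each Gaussian transition by at most $\operatorname{poly}(n)\eta'$, which adds $\operatorname{poly}(n)\eta'/\sqrt\eta$ per step in total variation. Return zero in the negligible event that a noise coordinate exceeds $n$ in absolute value; otherwise the iterates stay in a cube of polynomial size.

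Since $V$ is $n$-Lipschitz, Cauchy–Schwarz bounds the resulting bias by $\operatorname{poly}(n)$ times the square root of the total variation error. Choosing $\eta$, and then $\eta'$, inverse-polynomially small shows that $u$ is tractable up to its additive constant. By (7), $v_\beta$ is tractable.

**Composing the steps.** Let $\beta_k=k/K$. Apply Proposition 1 to $v_{\beta_k}$, with parameter $n'=\operatorname{poly}(n)$ and radius $2R$, to obtain $G_k$. Here $R$ is as in Lemma 6. Put $T=G_{K-1}\circ\dots\circ G_0$ and
$$
\Lambda_k(x)=\log\pi_{\beta_{k+1}}(G_kx)+\log\det\nabla G_k(x)-\log\pi_{\beta_k}(x).
$$
We have $\partial_\beta\log\pi_\beta=-f_0$ and $|\partial_\beta^2\log\pi_\beta|=\operatorname{Var}_{\pi_\beta}V\le n^3$. For $|x|\le4n$, Taylor expansion gives
$$
K\Lambda_k=\operatorname{div}v_{\beta_k}-\nabla\mathcal U\cdot v_{\beta_k}-f_0+O(n/n')+O(\operatorname{poly}(n')/K).
$$
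Choose $n'$, and then $K$, as sufficiently large polynomials in $n$. By (8), $|\Lambda_k|\le1/(2nK)$ on this ball.

Let $x_0=z$ and $x_{k+1}=G_kx_k$, so that $\log(T^\sharp\pi/\rho)(z)=\sum_k\Lambda_k(x_k)$. This sum is at most $1/(2n)$ in absolute value on
$$
\Omega=\{z:|x_k|\le4n\text{ for all }k<K\}.
$$

To bound $\rho(\Omega^c)$, split according to the first $k$ with $|x_k|>4n$. On that event, $\rho$ is at most twice the pullback of $\pi_{\beta_k}$ under $z\mapsto x_k$. To bound $T^\sharp\pi(\Omega^c)$, split according to the last such $k<K$. On that event $|x_{k+1}|>3n$, by the displacement bound and the topological fact in A.3. Also, $T^\sharp\pi$ is at most twice the pullback of $\pi_{\beta_{k+1}}$ under $z\mapsto x_{k+1}$. By (6), both masses are at most $2Ke^{-n^2/2}\le e^{-n}$. This proves the last assertion of the theorem.

For $|z|\le R$, the trajectory stays in the ball of radius $2R$, and both $|Tz-z|$ and $|\log\det\nabla T|$ are at most $\operatorname{poly}(n)$. Together with (5), this verifies the hypotheses of Lemma 6 for $f=|\log(T^\sharp\pi/\rho)|$. Its integral is therefore at most $1/n$ under both $\rho$ and $T^\sharp\pi$, which proves (2). ∎

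### A.5 Proof of Theorem 4

We use standard facts about a density proportional to $e^{-\mathcal U}$ with $I\preceq\nabla^2\mathcal U\preceq\kappa I$; see [21]. Its covariance lies between $\kappa^{-1}I$ and $I$, and its mean norm is at most $|\nabla\mathcal U(0)|+\sqrt d$. It satisfies Gaussian concentration and the logarithmic Sobolev inequality with the same constants as $\rho$. In particular, $\pi$ satisfies the tail hypothesis of Lemma 6.

**The flow.** For $0\le t<1$, put
$$
\sigma=\sqrt{1-t^2},\qquad W_\sigma(m)=-\log\int e^{-V(m+\sigma y)}\rho(y)\,\mathrm dy.
$$
Let $p_t$ be the law of $tX+\sigma Z$, where $X\sim\pi$ and $Z\sim\rho$ are independent. Reversibility of the Ornstein–Uhlenbeck semigroup gives $p_t(x)\propto e^{-W_\sigma(tx)}\rho(x)$. Its Fokker–Planck equation becomes
$$
\partial_tp_t+\operatorname{div}(p_tv_t)=0,\qquad v_t(x)=-(\nabla W_\sigma)(tx),\qquad p_0=\rho.
$$

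Let $Y$ have density proportional to $e^{-V(m+\sigma y)}\rho(y)$. Differentiation gives
$$
\nabla W_\sigma(m)=\mathbb E\nabla V(m+\sigma Y),\qquad\nabla^2W_\sigma(m)=\sigma^{-2}(I-\operatorname{Cov}Y).
$$
For $k\ge3$, $\nabla^kW_\sigma$ is $-\sigma^{-k}$ times the $k$th cumulant of $Y$. The facts above therefore imply
$$
0\preceq-\nabla v_t\preceq\lambda(t)I,\qquad\lambda(t)=\frac{t(\kappa-1)}{1+(\kappa-1)\sigma^2},\qquad\int_0^1\lambda=\tfrac12\log\kappa, \tag{9}
$$
and
$$
|\nabla W_\sigma(m)-\nabla V(m)|\le n\sigma\big(|\nabla V(m)|+\sqrt d\big),\qquad|\nabla^kW_\sigma|\le C_k\sigma^{-k}\quad(k\ge3). \tag{10}
$$
In particular, $|v_t(0)|\le3n^2$.

Stop at a dyadic time $t_1$ for which $\sigma_1=\sigma(t_1)$ is inverse-polynomial in $n$, and let $F^\circ$ be the flow up to that time. Then $F^\circ_\sharp\rho=p_{t_1}$. By (9), the singular values of $\nabla F^\circ$ lie in $[\kappa^{-1/2},1]$. Since $x\cdot(v_t(x)-v_t(0))\le0$, the norm of a trajectory grows by at most $3n^2$.

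**Applying Corollary 2.** Put $r=20n^3$ and multiply $v_t$ by $\zeta((4r^2-|x|^2)/(3r^2))$. The new flow $F$ agrees with $F^\circ$ on $\Omega=\{|z|\le10n^3\}$. The new field has Lipschitz constant at most $7\lambda(t)+1$, so the exponential of its time integral is at most $e\kappa^{7/2}$.

The heat equation gives $\partial_{\sigma^2}W=\frac12(\Delta W-|\nabla W|^2)$. With (9) and (10), this bounds the derivatives of the new field in $(t,x)$, up to order three, by $\operatorname{poly}(n,1/\sigma_1)$.

To evaluate the field, sample $Y$ by the unadjusted Langevin algorithm started at $0$. Its potential has Hessian between $I$ and $\kappa I$. By [23, Theorem 1], after $k$ steps of size $\eta\le1/\kappa$, the Wasserstein-2 error is at most $(1-\eta)^k$ times the initial error, plus $2\kappa\sqrt{\eta d}$. The initial error is polynomial. The updates are nonexpansive, so errors in the gradients, the arithmetic and the truncated Gaussian noise accumulate at most additively. The iterates stay in a cube of polynomial size. Since $\nabla V$ is $n$-Lipschitz, the field is tractable.

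After rescaling time, Corollary 2 gives an elementary map $T$ with $\|T-F\|_{2,R}\le1/n'$. Here $n'$ is any sufficiently large polynomial in $n$, and $R$ is as in Lemma 6. The assertion about singular values follows.

**The diagnostics.** With $\mathcal U=|x|^2/2+V$, we have
$$
\Xi(z)=z-\nabla T(z)^\top\nabla\mathcal U(Tz)+\nabla\log\det\nabla T(z).
$$
This expression vanishes when $T$ is replaced by $F^\circ$ and $\mathcal U$ by $\mathcal U_1=|x|^2/2+W_{\sigma_1}(t_1x)$. By (10) and $1-t_1\le\sigma_1^2$, we have $|\nabla\mathcal U_1-\nabla\mathcal U|\le\sigma_1\operatorname{poly}(n)$ for $|x|\le r$. Hence, on $\Omega$,
$$
|\Xi|\le\sigma_1\operatorname{poly}(n)+\operatorname{poly}(n,1/\sigma_1)/n'.
$$
Choose $\sigma_1$, and then $n'$, to make this at most $1/(2n)$.

We have $|T(0)|\le3n^2+1$, while $|Tz|\ge10n^{5/2}-3n^2-1>6n^2$ on $\partial\Omega$. So $T(\Omega)$ contains the ball of radius $6n^2$, and $\Omega^c$ has mass at most $e^{-n}$ under both $\rho$ and $T^\sharp\pi$.

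The quantities $F-\mathrm{id}$, $\nabla F$, $(\nabla F)^{-1}$ and $\nabla^2F$ are globally bounded by $\operatorname{poly}(n)$. For $n'$ large, the same bounds hold for $T$ on the ball of radius $R$. With (5), Lemma 6 applies to $|\Xi|^2$ and to $|(\nabla T)^{-\top}\Xi|^2$. Both traces are therefore at most $1/(4n^2)+1/(2n)\le1/n$.

Finally, $|(\nabla T)^{-1}|^2\le4n$ on $\Omega$. The logarithmic Sobolev inequalities for $\rho$ and $\pi$ give
$$
\mathcal D_{\rm KL}(\pi\|T_\sharp\rho)\le\tfrac12\operatorname{Tr}H\le\frac1n,\qquad\mathcal D_{\rm KL}(T_\sharp\rho\|\pi)\le\tfrac12\int|(\nabla T)^{-\top}\Xi|^2\,\mathrm d\rho\le\frac1n.\qquad∎
$$

### A.6 Proof of Theorem 5

**The initial loss.** The function $\omega$ takes values in $[0,1]$, equals $1$ on $[0,2d]$ and vanishes on $[4d,\infty)$. It satisfies $|\omega^{(j)}|\le2^j$ for $j\le d$. For $Z\sim\rho$, we have $|\mathbb Ee^{2\mathrm id|Z|^2}|=(1+16d^2)^{-d/4}$, so $\int g^2\,\mathrm d\rho\to\frac12$.

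In the first problem, Pinsker's inequality gives $\mathcal J(\rho)\ge\frac12a^2(\int g^2\,\mathrm d\rho)^2$. In the second, $\mathcal J(\rho)=\log\int e^{ag}\,\mathrm d\rho\ge\log(1+\frac13a^2\int g^2\,\mathrm d\rho)$. Both are at least $a^2/10$ for large $d$.

**Two-dimensional averages of $g$ are small.** Let $m=\lfloor(d-2)/2\rfloor$. The $\chi^2_{d-2}$ law $\nu$ has $m$ convolution factors that are exponential with mean $2$. The distributional derivative of each has total variation $1$. So the derivatives of $\nu$ of order at most $m$ have total variation at most $1$. Integrating by parts $m$ times and using Leibniz's rule gives
$$
\Big|\int\omega^{(l)}(t_0+t)e^{\mathrm idt}\,\nu(\mathrm dt)\Big|\le2^l(3/d)^m,\qquad l=0,1,\quad t_0\ge0.
$$

Put $\eta^2=4\sqrt d\,(d+2)(3/d)^m$. Let $P$ be the orthogonal projection onto any plane, and $\theta$ a unit vector in that plane. Since $g$ is radial and vanishes for $|z|\ge2\sqrt d$,
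$$
|\mathbb E[g(Z)\mid PZ]|\le\eta^2,\qquad|\mathbb E[\theta\cdot\nabla g(Z)\mid PZ]|\le\eta^2. \tag{11}
$$
Here $\eta=\exp(-(\frac14+o(1))\,d\log d)$. Below, $\lesssim$ hides factors $e^{Cd}$ with $C$ universal. Such factors absorb sums over the layers and are dominated by any fixed positive power of $1/\eta$.

**Progress requires correlation with $g$.** Put $c_\ell=\int g\,\mathrm dq_\ell$, with $q_0=\rho$, and let $\mathsf h(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. In both problems,
$$
\mathcal J(\rho)-\mathcal J(q_\ell)\le a\,c_\ell-\tfrac12\mathsf h(q_\ell,\rho)^2. \tag{12}
$$
In the first, integrate $\log u\le u-1-(\sqrt u-1)^2$ against $\pi$, with $u=q_\ell/\rho$. In the second, the left side equals $ac_\ell-\mathcal D_{\rm KL}(q_\ell\|\rho)$, and $\mathcal D_{\rm KL}\ge\mathsf h^2$.

The hypothesis of the theorem therefore gives $\mathsf h(q_\ell,\rho)^2\le c_\ell$. We prove by induction that $c_\ell\le\eta^2$. Since $\eta^2\le e^{-d}$, the theorem then follows from (12).

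Moving all rotations and reflections to the input, we may write $q_j=(\mathfrak T_j)_\sharp\rho$, where
$$
\mathfrak T_j=L_1\circ\dots\circ L_j,\qquad L_i(z)=z+\theta_i\phi_i(\theta_i\cdot z).
$$
Here $|\theta_i|=1$ and $\tau_i=\mathrm{id}+\phi_i$ is increasing. Let $\rho_1$ be the standard normal density, and put $\mu_i=(\tau_i)_\sharp\rho_1$. Invariance of $\mathsf h$ under diffeomorphisms gives
$$
\varepsilon_i:=\mathsf h(\mu_i,\rho_1)=\mathsf h(q_i,q_{i-1}).
$$
We have $c_0=0$. Assume that $c_i\le\eta^2$ for all $i<\ell$. Then $\varepsilon_i\le2\eta$ for $i<\ell$, and $\varepsilon_\ell\le\eta+\sqrt{c_\ell}$.

**The earlier layers are small.** For $i<\ell$, we have $\|\mu_i-\rho_1\|_{L^1}\le4\eta$. Hence $|\Phi(\tau_i(t))-\Phi(t)|\le4\eta$, where $\Phi$ is the normal distribution function. Since $\rho_1\ge e^{-9d}$ on $[-4\sqrt d,4\sqrt d]$, it follows that $|\phi_i|\lesssim\eta$ on $[-3\sqrt d,3\sqrt d]$.

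The identity $\mu_i(\tau_i)\tau_i'=\rho_1$ can be rewritten as
$$
\rho_1(\tau_i)\,\phi_i'=(\rho_1-\mu_i)(\tau_i)\,\tau_i'+\rho_1-\rho_1(\tau_i).
$$
Integrating its absolute value gives $\int_{-3\sqrt d}^{3\sqrt d}|\phi_i'|\lesssim\eta$.

Fix $j\le\ell$ and $|z|\le\frac52\sqrt d$. All intermediate points in the evaluation of $\mathfrak T_{j-1}(z)$ lie within some $\eta'\lesssim\eta$ of $z$. Consequently
$$
\Big|\mathfrak T_{j-1}(z)-z-\sum_{i<j}\theta_i\phi_i(\theta_i\cdot z)\Big|\le\sum_{i<j}\int_{|t-\theta_i\cdot z|\le\eta'}|\phi_i'(t)|\,\mathrm dt.
$$
On this ball, the right side is $\lesssim\eta$. By Fubini's theorem, its integral against $\rho$ over the ball is $\lesssim\eta^2$. Its $L^2(\rho)$ norm there is thus $\lesssim\eta^{3/2}$.

Outside the ball, $g$, $\nabla g$ and $g\circ\mathfrak T_{j-1}$ vanish, the last by the topological fact in A.3. Taylor expansion now gives
$$
g\circ\mathfrak T_{j-1}(z)=g(z)+\sum_{i<j}\phi_i(\theta_i\cdot z)\,\theta_i\cdot\nabla g(z)+e_j(z),\qquad\|e_j\|_{L^2(\rho)}\lesssim\eta^{3/2},\quad\|e_j\|_\infty\lesssim\eta.
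$$

Let $M_j(t)=\mathbb E[g(\mathfrak T_{j-1}Z)\mid\theta_j\cdot Z=t]$. Apply (11) to the first term and to each summand, using a plane that contains $\theta_i$ and $\theta_j$. This gives
$$
\|M_j\|_{L^2(\rho_1)}\lesssim\eta^{3/2},\qquad\|M_j\|_\infty\lesssim\eta.
$$

**Closing the induction.** Put $f_j=\mu_j/\rho_1$, and write $f_j-1=2(\sqrt{f_j}-1)+(\sqrt{f_j}-1)^2$. Then
$$
|c_j-c_{j-1}|=\Big|\int M_j(f_j-1)\,\mathrm d\rho_1\Big|\lesssim\varepsilon_j\eta^{3/2}+\varepsilon_j^2\eta.
$$
Summing over $j\le\ell$ yields
$$
c_\ell\lesssim\eta^{5/2}+\varepsilon_\ell\eta^{3/2}+\varepsilon_\ell^2\eta.
$$
If $c_\ell>\eta^2$, then $\varepsilon_\ell\le2\sqrt{c_\ell}$, and the last display gives $c_\ell\lesssim\eta^{1/2}c_\ell$. This is impossible for large $d$. Therefore $c_\ell\le\eta^2$, which completes the proof. ∎
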